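\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsthm,amsfonts,amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\av}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pred}[1]{\boldsymbol{1}[#1]}

\title{Decoupling Maxima of Local Functions:\\
the Exact Degree of the Second Moment Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider finitely many nonnegative functions, each depending on at most $d$
coordinates of a random vector. We show that if the coordinates are
$O(d\log(2d/\eps))$-wise independent, then the expected maximum is at least
$1-\eps$ times its value under full independence. The marginals and the number
of functions are arbitrary. The proof applies the Paley--Zygmund inequality to a
count with polynomial weights, and we show that for $\eps\le1/2$ the worst-case
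degree this method needs is $\Theta(d\log(2d/\eps))$. The logarithm of $d$ is
also necessary when independence holds only approximately, in the $\ell^2$ sense.
For example, $\Theta(\log m\log\log m)$ is the number of levels on which small
Fourier weight forces a distribution to hit every $m$-term DNF of density at
least $1/2$.
\end{abstract}

\setcounter{section}{-1}
\section{Prolegomenon}
Several tools used below are borrowed. Charging a point to the first event that
contains it is the starting point of \citet{Bazzi09} and \citet{Razborov09};
see also \citet{LWZ20}. Lemma~\ref{lem:tail} is the switching lemma of
\citet{Hastad86}, with the proof of \citet{Razborov95}, adapted to product
spaces. The random set in Lemma~\ref{lem:key} is a device familiar from set-pair
inequalities in the style of \citet{Bollobas65}. Our cutoff is the classical
convolution of boxes \citep[Section~1.3]{Hormander90}.

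\section{Motivation}
\citet{Kontorovich23} showed that pairwise independent nonnegative random
variables retain half the expected maximum of their independent version;
see also \citet{BCK24}. The proof applies the Paley--Zygmund inequality to the
number of variables exceeding a threshold. In many maxima, however, the
competing variables share their inputs. Scan statistics, kernels of
$U$-statistics and heaviest copies of a subgraph are examples. The plain count
is then useless in general, since rare clusters can dominate its second moment.

The usual remedy is to weight the count. With arbitrary weights nothing is lost,
as one may divide the count by itself. Under limited independence, only weights
of low degree have known moments. We therefore ask:
{\em if each event depends on $d$ coordinates, at what degree does the second
moment method recover the probability of the union?}

The answer is $\Theta(d\log(2d/\eps))$ for relative error $\eps\le1/2$
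(Propositions~\ref{prop:main} and~\ref{prop:degree}). In particular,
independence of that order suffices for decoupling from below
(Proposition~\ref{prop:real}).

The closest earlier results concern DNF formulas over fair bits, with additive
error $\eps$. For $m$ terms, independence of order $O(\log^2(m/\eps))$ suffices
\citep{Bazzi09,Razborov09}, as does order $O(\log m\log(m/\eps))$ \citep{Tal17}.
For width $d$, order $O(d\log(m/\eps))$ suffices \citep{DETT10}, as does order
$O(d^2\log d+d\log(1/\eps))$ \citep{GMR13}. Order linear in the width has
recently been used for sufficiently spread formulas \citep{CFMSY26}, and for
comparisons of monotone formulas that lose a width-dependent factor and change
the bias \citep{Sheshadri26}.

Our bound is nearly linear in $d$, has relative error, and holds for all product
measures. At constant additive error it gives order $O(\log m\log\log m)$ for
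$m$-term formulas. It has two limitations. Unlike Bazzi's theorem, it is
one-sided. Also, we prove that the factor $\log d$ is necessary for the second
moment method and for approximate independence (Section~\ref{sec:approx}),
but not that it is necessary under exact $k$-wise independence.

\section{The Bernoulli case}
Let $\xi=(\xi_1,\ldots,\xi_n)$ have coordinates in arbitrary measurable spaces.
Let $\tilde\xi$ have the same marginals and independent coordinates, and call
its law $\mu$. Let $F_1,\ldots,F_m$ be measurable sets such that $F_i$ depends
only on the coordinates in $S_i$, where $|S_i|\le d$. We call this a
{\em $d$-local system}, and put
\[
Z=\sum_i\pred{\xi\in F_i},\qquad
\tilde Z=\sum_i\pred{\tilde\xi\in F_i},\qquad
F=\bigcup_iF_i,\qquad \rho=\mu(F)=\P(\tilde Z>0).
\]
We assume $\rho>0$. Unless $\xi$ appears explicitly, expectations, inner products
and norms refer to $L^2(\mu)$. Logarithms are natural.

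A function has {\em degree at most $r$} if it is a finite sum of bounded
measurable functions of at most $r$ coordinates each. Suppose that $Q$ has degree
at most $r$, that $Q\le0$ off $F$, and that $\E Q>0$. If $\xi$ is $2r$-wise
independent, then Cauchy--Schwarz gives
\begin{equation}\label{eq:PZ}
\P(Z>0)\ge\frac{(\E Q(\xi))^2}{\E Q(\xi)^2}=\frac{(\E Q)^2}{\E Q^2}.
\end{equation}

Let $\av_j$ integrate out coordinate $j$, and put
$\av_A=\prod_{j\in A}\av_j$ and $L_A=\prod_{j\in A}(I-\av_j)$.
The Hoeffding components $u_B=L_B\av_{B^c}u$ of a bounded function $u$ are
orthogonal, $u_B$ depends only on the coordinates in $B$, and
\[
L_Au=\sum_{B\supseteq A}u_B,\qquad \av_{S^c}u=\sum_{B\subseteq S}u_B .
\]
These identities hold at every point, which matters because the law of $\xi$ may
be singular with respect to $\mu$.

For $x\in F$, let $i(x)$ be the least $i$ with $x\in F_i$, and write
$S(x)=S_{i(x)}$. Put
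\[
f=\pred{x\in F},\qquad
\varphi_i=\pred{x\in F,\ i(x)=i},\qquad
\psi_A=\pred{x\in F,\ A\subseteq S(x)} .
\]

\paragraph{The least possible independence.}
We begin with a bound whose case $d=1$ is that of \citet{Kontorovich23}.
Related truncated second moment estimates, also with exponential loss, appear in
\citet{LZ00}.

\begin{proposition}\label{prop:warm}
For a $d$-local system and $2d$-wise independent $\xi$, we have
$\P(Z>0)\ge2^{-d}\,\P(\tilde Z>0)$.
\end{proposition}
\begin{proof}
The function $Q=\sum_i\av_{S_i^c}\varphi_i$ has degree at most $d$, vanishes off
$F$, and has mean $\rho$. Moreover,
\[
\|Q\|^2=\sum_i\langle\varphi_i,\av_{S_i^c}Q\rangle
=\int_F\sum_{B\subseteq S(x)}Q_B(x)\,d\mu
\le\int_F\Big(2^d\sum_BQ_B^2\Big)^{1/2}d\mu
\le\sqrt{2^d\rho}\,\|Q\| .
\]
Now apply \eqref{eq:PZ}.
\end{proof}

With $(2d-1)$-wise independence, no positive constant is possible. Take $q$
blocks of $d$ uniform elements of $\mathbb{Z}_q$, conditioned on all block sums
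being equal. Any $2d-1$ coordinates contain at most one whole block, and so are
independent. Some block sum vanishes with probability $1/q$, against at least
$1-1/e$ in the independent version.

\paragraph{Decoupling from below without exponential loss.}
The proof above averaged $\varphi_i$ completely outside $S_i$. We will instead
remove only its components of high degree there. The resulting errors are
governed by the functions
\[
H_a=\sum_{|A|=a}L_A\psi_A,\qquad 0\le a\le d,
\]
of which the first is $H_0=f$. The next lemma is our main estimate. The factor
$1/a!$ in its binomial coefficient is what will permit a cutoff of finite support.

\begin{lemma}\label{lem:key}
For $0\le a\le d$, we have $\|H_a\|\le6^a\binom da\sqrt\rho$.
\end{lemma}
\begin{proof}
Put $V_c=\sum_{|C|=c}\av_C\psi_C$. Expanding $L_A$ gives
\[
|H_a|\le\sum_{|A|=a}\sum_{C\subseteq A}\av_C\psi_A
\le\sum_{c=0}^a\binom{d-c}{a-c}V_c .
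\]
Since $\binom{d-c}{a-c}\binom dc=\binom da\binom ac$, it suffices to prove that
$\|V_c\|\le5^c\binom dc\sqrt\rho$. This is clear for $c=0$, so let $1\le c\le d$.

We have
$\|V_c\|^2=\sum_{C,C'}\langle\psi_C,\av_{C\cup C'}\psi_{C'}\rangle$.
Each summand equals $\E[\psi_C(z)\psi_{C'}(z')]$, where $z,z'\sim\mu$ agree off
$C\cup C'$ and are independent on it. Split the summand according to
$K=C'\cap S(z)$ and $J=C'\setminus S(z)$. Only triples $(C,K,J)$ with
$J\cap(C\cup K)=\emptyset$ contribute.

Let $y,w\sim\mu$ be independent, and let $y^D$ denote $y$ with the coordinates in
$D$ taken from $w$. For each such triple we may realize the pair as
\[
z=y^J,\qquad z'=y^{C\cup K}.
\]
Call the triple {\em good} if $|C|=|K|+|J|=c$ and
\[
z,z'\in F,\qquad C\cup K\subseteq S(z),\qquad
J\cap S(z)=\emptyset,\qquad J\subseteq S(z').
\]
Then $\|V_c\|^2$ is at most the expected number of good triples. There are none
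unless $y\in F$, because $y$ and $z$ agree on $S(z)$.

Fix $y,w$ and $j=|J|$. Let $R\subseteq[n]$ contain each coordinate independently
with probability $\theta=c/(2d+c)$. Say that $R$ {\em marks} a good triple if
$R\cap(S(z)\cup S(z'))=J$. Each good triple is marked with probability at least
\[
\theta^j(1-\theta)^{2d}\ge(c/3d)^je^{-c}.
\]

Suppose that $R$ marks a triple. Then $S(z)$ avoids $R$, and $y$ and $z$ agree off
$R$. Hence $i(z)$ is the least $i$ such that $S_i\cap R=\emptyset$ and $y\in F_i$.
So $R$ determines $S(z)$, leaving at most $\binom dc\binom d{c-j}$ choices for
$C$ and $K$. These determine $z'$, and then $J=R\cap S(z')$.

Comparing the two counts and summing over $j$, we bound the number of good
triples by
\[
e^c\binom dc\sum_{j=0}^c\Big(\frac{3d}c\Big)^j\binom d{c-j}
\le e^c\binom dc\Big(\frac{3d}c\Big)^c\sum_{j=0}^c\frac{c^{c-j}}{(c-j)!}
\le(3e^2)^c\binom dc^2 .
\]
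Since $3e^2<25$ and $\P(y\in F)=\rho$, the claim follows.
\end{proof}

For small $a$ we also need to know that $H_a$ has little mass at high degrees.

\begin{lemma}\label{lem:tail}
Let $b\ge1$ be an integer and $\ell=64db$. Then
$\sum_{|B|\ge\ell}\|f_B\|^2\le2^{-b}\rho$. For $1\le a\le d$ and every integer
$r\ge\ell$,
\[
\sum_{\ell\le|B|\le r}\|(H_a)_B\|^2\le\binom ra\binom da2^{-b}\rho .
\]
\end{lemma}
\begin{proof}
Let $G$ take values in the unit ball of a Euclidean space, vanish off $F$, and
depend on $x\in F$ only through $i(x)$. For independent $y,w\sim\mu$, put
$\Delta_B=\sum_{D\subseteq B}(-1)^{|D|}G(y^D)$. We claim that
\begin{equation}\label{eq:switch}
\sum_{|B|=b}\P(\Delta_B\ne0)\le(8d)^b\rho .
\end{equation}

Take independent $U^0,U^1\sim\mu$ and a uniform $\sigma\in\{0,1\}^n$, and realize
$y_j=U_j^{\sigma_j}$ and $w_j=U_j^{1-\sigma_j}$. Condition on $U^0,U^1$. In the
variable $\sigma$, each $F_i$ is a union of terms, that is, conjunctions of at
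most $d$ literals. List these terms in order of $i$. The first satisfied term
determines $G$. Whether $\Delta_B$ vanishes depends only on the subcube through
$\sigma$ with free set $B$. Call this subcube {\em active} if $\Delta_B\neq0$.

We encode an active subcube of dimension $b$. Some term is consistent with it,
and the first such term contains a free variable; otherwise $G$ would be constant
on the subcube. Let $\tau_1$ assign the free variables of this term so as to
satisfy it. Since the alternating sum is nonzero, some assignment $\pi_1$ of the
same variables leaves an active subcube. Repeat in that subcube until no free
variable remains.

Record the point obtained by filling the original free variables with
$\tau_1,\tau_2,\ldots$; it lies in $F$. For each free variable in turn, record
also its position in its term, its $\pi$-value, and whether it is the last of its
round. This record determines the subcube. Indeed, the first term satisfied by
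the recorded point is the term of the first round. Once $\tau_1$ is overwritten by
$\pi_1$, the first satisfied term is that of the second round, and so on. Thus
there are at most $(4d)^b$ active subcubes for each $\sigma$ with $y\in F$. Each
has $2^b$ points, and averaging over $U^0,U^1$ proves \eqref{eq:switch}.

Since $L_BG(y)=\E_w\Delta_B$ and $|\Delta_B|\le2^b$ for $|B|=b$, we get
\[
\sum_B\binom{|B|}b\|G_B\|^2=\sum_{|B|=b}\|L_BG\|^2\le(32d)^b\rho .
\]
As $\binom\ell b\ge(64d)^b$, it follows that
$\sum_{|B|\ge\ell}\|G_B\|^2\le2^{-b}\rho$. Taking $G=f$ proves the first assertion.
For the second, take $G=\binom da^{-1/2}(\psi_A)_{|A|=a}$ and note that
\[
\|(H_a)_B\|^2=\Big\|\sum_{A\subseteq B,\,|A|=a}(\psi_A)_B\Big\|^2
\le\binom{|B|}a\sum_{|A|=a}\|(\psi_A)_B\|^2 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:main}
Let $0<\eps\le1$, and put
\[
b=\lceil\log_2(9/\eps)\rceil,\qquad
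r=r(d,\eps)=\lceil d\,(160b+48\log d+50)\rceil=O(d\log(2d/\eps)).
\]
Every $d$-local system admits a function $Q$ of degree at most $r$ such that
\[
Q=0\text{ off }F,\qquad \E Q=\rho,\qquad \E Q^2\le(1+\eps)\rho .
\]
Consequently, if $\xi$ is $2r$-wise independent, then
$\P(Z>0)\ge\P(\tilde Z>0)/(1+\eps)$.
\end{proposition}
\begin{proof}
{\em The cutoff.} Given positive integers $\ell,w_1,\ldots,w_d$, let the $U_i$ be
independent and uniform on $\{0,\ldots,w_i-1\}$. For $j\in\mathbb{Z}$, define
\[
h(j)=h_0(j)=\P\Big(\ell+\sum_iU_i>j\Big),\qquad h_{a+1}(j)=h_a(j-1)-h_a(j).
\]
For $j<\ell$ we have $h(j)=1$ and $h_a(j)=0$ for $a\ge1$. All of $h_0,\ldots,h_d$
vanish from
\[
j_*=\ell+\sum_i(w_i-1)+d
\]
onward. The function $h_1$ is a shifted convolution of the $d$ uniform mass
functions. The first of these is bounded by $1/w_1$, and the difference of the
$i$th has $\ell^1$ norm $2/w_i$. Placing one difference on each of the factors
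$2,\ldots,a$ gives
\begin{equation}\label{eq:cutoff}
\sup_j|h_a(j)|\le\frac{2^a}{w_1\cdots w_a},\qquad1\le a\le d .
\end{equation}

{\em The weighted count.} Put
\[
T_Su=\sum_Bh(|B\setminus S|)\,u_B
=\sum_{C\subseteq S^c}h(|C|)\,L_C\av_{S^c\setminus C}u,
\qquad Q=\sum_iT_{S_i}\varphi_i .
\]
The operator $T_{S_i}$ acts only on coordinates outside $S_i$, so
$T_{S_i}\varphi_i$ vanishes off $F_i$. It preserves means because $h(0)=1$.
Thus $Q=0$ off $F$ and $\E Q=\rho$, whence
\begin{equation}\label{eq:pyth}
\E Q^2=\rho+\|Q-f\|^2 .
\end{equation}
Write $h_a(N)u=\sum_Bh_a(|B|)u_B$. Newton's difference formula states that
$h(|B\setminus S|)=\sum_{A\subseteq B\cap S}h_{|A|}(|B|)$. It yields
$T_S=\sum_{A\subseteq S}h_{|A|}(N)L_A$, and therefore
\begin{equation}\label{eq:expand}
Q=\sum_{a=0}^dh_a(N)H_a .
\end{equation}
In particular, $Q$ has degree less than $j_*$.

{\em The parameters.} Take $\ell=64db$ and
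\[
w_i=\Big\lceil\big(24d+4\sqrt{dr}\,\pred{i\le b}\big)/i\Big\rceil .
\]
Since $(1+\log b)^2\le2b$, we have $4\sqrt{dr}\,(1+\log b)\le r/2+16db$. Hence
\[
j_*\le64db+24d(1+\log d)+r/2+16db+d\le r .
\]
By Lemma~\ref{lem:tail}, $\|h(N)f-f\|\le2^{-b/2}\sqrt\rho$. For
$1\le a\le\min(b,d)$, the same lemma and \eqref{eq:cutoff} give
\[
\|h_a(N)H_a\|\le\frac{2^aa!}{(4\sqrt{dr})^a}\cdot\frac{(dr)^{a/2}}{a!}\,
2^{-b/2}\sqrt\rho=2^{-a}2^{-b/2}\sqrt\rho .
\]
For $b<a\le d$, Lemma~\ref{lem:key} and \eqref{eq:cutoff} give
\[
\|h_a(N)H_a\|\le\frac{2^aa!}{(24d)^a}\cdot\frac{(6d)^a}{a!}\sqrt\rho
=2^{-a}\sqrt\rho .
\]
Summing in \eqref{eq:expand}, we obtain
$\|Q-f\|\le3\cdot2^{-b/2}\sqrt\rho\le\sqrt{\eps\rho}$.
Now apply \eqref{eq:pyth} and \eqref{eq:PZ}.
\end{proof}

\paragraph{The logarithm cannot be removed.}
The factor $\log d$ came from the harmonic sum of the widths $w_i$. We now show
that no choice of $Q$ avoids it. The example behaves like a tail event for a sum
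of signs. A useful $Q$ would have to be small in both $L^1$ and $L^2$, and at low
degree this forces it to be small where the event takes place.

\begin{proposition}\label{prop:lower}
There is an absolute constant $C$ with the following property. For all integers
$r\ge d\ge2$, there is a $d$-local system on finitely many independent two-valued
coordinates such that every $Q$ of degree at most $r$, with $Q\le0$ off $F$ and
$\E Q\ge0$, satisfies
\[
(\E Q)^2\le Cr^3e^{-\alpha}\,\rho\,\E Q^2,\qquad
\text{where }\alpha=de^{-160r/d}.
\]
\end{proposition}
\begin{proof}
{\em The system.} Put $n=2r$ and $s=d/(16n)\le1/32$. Let $y_1,\ldots,y_n$ be
independent fair signs, with sum $Y$. Let $t$ maximize $\P(Y=t)e^{2st}$; by
symmetry, $0\le t\le n$. Put $\rho_0=\E e^{2s(Y-t)}$. By Jensen's inequality and
the choice of $t$,
\begin{equation}\label{eq:rho0}
e^{-d/8}\le\rho_0\le(n+1)\P(Y=t).
\end{equation}
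Let $K=(n+Y)/2$ count the positive signs, and put $K_0=(n+t)/2\ge d$. Let $q$ be
the power of two with $\frac12<q\binom{K_0}{d-1}\le1$. For each $S\subseteq[n]$
of size $d-1$, add an independent coordinate
$\zeta_S\sim\mathrm{Bernoulli}(q)$, and define
\[
F_S=\{\zeta_S=1\text{ and }y_j=1\text{ for all }j\in S\}.
\]
Then $\P(F\mid y)=1-(1-q)^{\binom K{d-1}}$. This exceeds $1/3$ when $Y=t$.
When $Y\le t$,
\begin{equation}\label{eq:left}
\P(F\mid y)\le(K/K_0)^{d-1}\le e^{(d-1)(Y-t)/(2n)}\le e^{4s(Y-t)} .
\end{equation}
It follows that
\begin{equation}\label{eq:rho}
\frac{\rho_0}{3(n+1)}\le\rho\le\rho_0 .
\end{equation}

{\em A thin rectangle.} Normalize $\|Q\|=1$. Consider the entire function
$\Phi(z)=\E[Qe^{z(Y-t)}]$ for $z=x+\mathrm{i}v$ in the rectangle $0\le x\le s$,
$|v|\le\pi/2$. On the side $x=0$, the hypotheses on $Q$ give
\[
|\Phi|\le\E|Q|\le2\E Q_+\le2\sqrt\rho\le2\sqrt{\rho_0}.
\]
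On the side $x=s$, Cauchy--Schwarz gives $|\Phi|\le\sqrt{\rho_0}$.

On the sides $v=\pm\pi/2$, we have $|\cosh z|=\sinh x$ and $|\sinh z|=\cosh x$.
Expand $e^{zY}=\prod_j(\cosh z+y_j\sinh z)$. Only monomials of degree at most $r$
correlate with $Q$, and $|e^{-zt}|\le1$. Hence
\[
|\Phi(z)|^2\le\sum_{j\le r}\binom{2r}j(\cosh x)^{2j}(\sinh x)^{2(2r-j)}
\le(\sinh2x)^{2r}\le e^{-4r}.
\]
This is the only step that uses the degree of $Q$.

Multiply $\Phi$ by $\exp(\alpha\sin(\pi z/s))$, whose modulus is
$\exp(\alpha\sin(\pi x/s)\cosh(\pi v/s))$. This modulus equals $1$ on the vertical
sides. It is at most $e^d\le e^r$ on the horizontal sides, because
$\pi^2/(2s)\le160r/d$. By \eqref{eq:rho0}, the product is thus bounded by
$2\sqrt{\rho_0}$ on the whole boundary. On the line $x=s/2$ the modulus of the
multiplier is at least $e^\alpha$, so the maximum principle gives
\[
|\Phi(s/2+\mathrm{i}v)|\le2\sqrt{\rho_0}\,e^{-\alpha},\qquad|v|\le\pi/2 .
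\]

{\em Inversion.} Since $Y-t$ is an even integer, this range of $v$ is a full
period. Taking Fourier coefficients yields
\[
\big|\E[Q\,\pred{Y-t=2j}]\big|\le2\sqrt{\rho_0}\,e^{-\alpha-sj},
\qquad j\in\mathbb{Z}.
\]
Summing over $j\ge-\alpha/(2s)$, we get
$\E[Q\,\pred{Y-t\ge-\alpha/s}]\le(4/s)\sqrt{\rho_0}\,e^{-\alpha/2}$.
For the remaining part, we use $Q\le0$ off $F$ together with \eqref{eq:left}:
\[
\E[Q\,\pred{Y-t<-\alpha/s}]\le\P(F,\ Y-t<-\alpha/s)^{1/2}
\le\sqrt{\rho_0}\,e^{-\alpha}.
\]
Thus $(\E Q)^2\le25s^{-2}e^{-\alpha}\rho_0$, and \eqref{eq:rho} completes the proof.
\end{proof}

Let $r^*(d,\eps)$ be the least $r$ such that every $d$-local system admits a
function $Q$ of degree at most $r$ with $Q\le0$ off $F$, $\E Q>0$ and
$(\E Q)^2\ge(1-\eps)\rho\,\E Q^2$.

\begin{proposition}\label{prop:degree}
Uniformly over $d\ge1$ and $0<\eps\le1/2$, we have
$r^*(d,\eps)=\Theta(d\log(2d/\eps))$.
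\end{proposition}
\begin{proof}
The upper bound is Proposition~\ref{prop:main}. For large $d$, take
$r=\lfloor d\log d/320\rfloor$ in Proposition~\ref{prop:lower}. Then
$\alpha\ge\sqrt d$, and so $r^*(d,\eps)>r$.

The dependence on $\eps$ comes from the usual parity example (cf.\ Mansour's
example in \citealp{LV96}). Take $t=\lfloor\log_2(1/\eps)\rfloor$ blocks of $d$
fair bits, and let $F_i$ say that block $i$ has odd parity. Conditioning on even
total parity gives a $(td-1)$-wise independent vector, for which
\[
\frac{\P(Z>0)}{\P(\tilde Z>0)}=\frac{1-2^{1-t}}{1-2^{-t}}<1-\eps .
\]
By \eqref{eq:PZ}, $2r^*(d,\eps)\ge td$. This bound also covers bounded $d$.
\end{proof}

\paragraph{Intermediate degrees.}
The doubly exponential form of Proposition~\ref{prop:lower} is also correct.
Fix an integer $1\le a_0\le d$. In the proof of Proposition~\ref{prop:main}, take
instead $\ell=1$ and $w_i=\lceil24d/\max(i,a_0)\rceil$. Then $Q$ has degree at most
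$d(25+24\log(d/a_0))$. Since $\prod_{i\le a}\max(i,a_0)\le e^{a_0}a!$,
Lemma~\ref{lem:key} with \eqref{eq:cutoff} and \eqref{eq:expand} gives
$\|Q\|\le2e^{a_0}\sqrt\rho$. So for $d\ge2$ and degree $r\ge25d$, the worst-case
factor lost by the second moment method lies between
\[
\frac{\exp\big(de^{-160r/d}\big)}{Cr^3}
\qquad\text{and}\qquad
4\exp\Big(2\big\lceil de^{(25-r/d)/24}\big\rceil\Big).
\]

\section{Nonnegative real case}
Now let $g_1,\ldots,g_m$ be nonnegative measurable functions, each depending on
at most $d$ coordinates. Put $X_i=g_i(\xi)$ and $\tilde X_i=g_i(\tilde\xi)$.

\begin{proposition}\label{prop:real}
If $0<\eps\le1$ and $\xi$ is $2r(d,\eps)$-wise independent, then
\[
\E\max_iX_i\ge\frac1{1+\eps}\,\E\max_i\tilde X_i .
\]
If $\xi$ is only $2d$-wise independent, the same holds with the constant $2^{-d}$.
\end{proposition}
\begin{proof}
For each $t>0$, the sets $\{g_i>t\}$ form a $d$-local system. Apply
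Proposition~\ref{prop:main} or~\ref{prop:warm} to it, and integrate over $t$.
\end{proof}

By the parity example, order $d\lfloor\log_2(1/\eps)\rfloor$ is necessary for the
first assertion. Our order is therefore optimal up to a constant whenever
$\eps\le1/(2d)$. For fixed $\eps$, we do not know whether exact $O(d)$-wise
independence suffices. Proposition~\ref{prop:degree} shows that a proof could not
go through \eqref{eq:PZ} alone.

\section{Bernoulli again: beyond exact independence}\label{sec:approx}
Keep the product measure $\mu$, but let $\xi$ have any law on the same space;
even its marginals may differ from those of $\mu$. We measure the discrepancy at
order $r$ by
\[
\delta_r=\sup\big\{|\E Q(\xi)-\E Q|:\ \deg Q\le r,\ \|Q\|\le1\big\}.
\]
This is the low-degree advantage used in statistics \citep{KWB19}. When $\mu$ is
uniform on $\{\pm1\}^n$, it is given by
\[
\delta_r^2=\sum_{1\le|B|\le r}\Big(\E\prod_{j\in B}\xi_j\Big)^2 .
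\]
In this setting, $d\log d$ is the true order needed to force $\P(Z>0)>0$,
whatever the method of proof.

\begin{proposition}\label{prop:approx}
\begin{enumerate}
\item[(a)] Let $0<\eps\le1$ and $r=r(d,\eps)$. For every $d$-local system,
$\delta_r^2<\rho/(1+\eps)$ implies $\P(Z>0)>0$. If in addition
$\E Q(\xi)^2\le\Lambda\,\E Q^2$ for all $Q$ of degree at most $r$, then
\[
\P(Z>0)\ge\Lambda^{-1}\Big(\sqrt{\rho/(1+\eps)}-\delta_r\Big)^2 .
\]
\item[(b)] For all large $d$ and $r=\lfloor d\log d/320\rfloor$, there are a
$d$-local system and a vector $\xi$ with
\[
\P(\tilde Z>0)\ge1-e^{-d},\qquad \delta_r\le e^{-\sqrt d/4},\qquad \P(Z>0)=0 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The function $Q$ of Proposition~\ref{prop:main} vanishes off $F$ and satisfies
$\E Q(\xi)\ge(\sqrt{\rho/(1+\eps)}-\delta_r)\|Q\|>0$. This proves the first claim,
and Cauchy--Schwarz proves the second.

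(b) Start with the system of Proposition~\ref{prop:lower}, and put
$\eta=Cr^3e^{-\sqrt d}$. Its space is finite, and every point has positive mass.
Let $\Pi$ be the orthogonal projection onto degree at most $r$. The cone
$\{\Pi g:\ g\ge0,\ g=0\text{ on }F\}$ is finitely generated, hence closed. Let
$\Pi g$ be its nearest point to the constant $1$, and put $Q=1-\Pi g$.

By optimality, $Q\le0$ off $F$ and $Q\perp\Pi g$. Thus $\beta:=\E Q=\|Q\|^2$, and
Proposition~\ref{prop:lower} gives $\beta\le\eta\rho$. Also,
$\E g=\|\Pi g\|^2=1-\beta$.

Now take $M=\lceil d/\rho\rceil$ copies of the system on disjoint coordinates.
Their union has probability at least $1-e^{-d}$. Let $\xi$ consist of $M$
independent samples from the density $g/(1-\beta)$, so that $Z=0$. A Hoeffding
component of total degree at most $r$ has degree at most $r$ in each copy.
Therefore
\[
1+\delta_r^2\le\Big(\frac{\|\Pi g\|^2}{(1-\beta)^2}\Big)^M
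=(1-\beta)^{-M}\le e^{2(d+1)\eta},
\]
which gives the claim for large $d$.
\end{proof}

\paragraph{Fair bits.}
The biased coordinates in our example can be eliminated. Let $r_m$ be the least
$r$ with the following property: for every $n$, every distribution on
$\{\pm1\}^n$ with $\delta_r^2\le1/10$ gives positive probability to each DNF that
has at most $m$ terms and is satisfied by at least half of the cube.

\begin{proposition}
As $m\to\infty$, we have $r_m=\Theta(\log m\,\log\log m)$.
\end{proposition}
\begin{proof}
For the upper bound, discard the terms wider than $d=\lceil\log_2(4m)\rceil$.
The remaining terms have $\rho\ge1/4$, so Proposition~\ref{prop:approx}(a) applies
with $\eps=1$.

For the lower bound, take the system of Proposition~\ref{prop:lower} with
$r=\lfloor d\log d/320\rfloor$ and $n=2r$. Put
$\lambda=\lceil\log_2(en/(d-1))\rceil\sim\log_2\log d$. Realize each $y_j$ as a
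product of $\lambda$ fresh signs, and each $\zeta_S$ as a conjunction of
$\log_2(1/q)\le d\lambda$ fresh literals.

If $Q$ has degree at most $r\lambda$ in the new signs, then $\E[Q\mid y]$ has degree
at most $r$ in $y$. This is all that the proof of Proposition~\ref{prop:lower}
requires of the degree. The proof of Proposition~\ref{prop:approx}(b) therefore
yields a distribution that avoids a union of density at least $1-e^{-d}$ and has
$\delta_{r\lambda}\le e^{-\sqrt d/4}$.

Each copy of the system is a DNF with at most
$\binom n{d-1}2^{d\lambda}\le2^{2d\lambda}$ terms. By \eqref{eq:rho0} and
\eqref{eq:rho}, there are at most $2^{d\lambda}$ copies when $d$ is large. Choose
the largest $d$ with $2^{3d\lambda}\le m$. Then
$r_m>r\lambda=\Omega(\log m\,\log\log m)$.
\end{proof}

\end{document}
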